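# THE LIMITS OF APPROXIMATION IN FIXED CHARGE NETWORK PROBLEMS

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Suppose that cargo must be routed between $k$ given pairs of cities, and that every link used bears a fixed charge. A plan within a factor of order $\sqrt k$ of the cheapest can be found in time that is polynomial apart from a factor depending on $k$. Assuming the randomized Exponential Time Hypothesis, we show that no algorithm of this speed attains a factor $o(\sqrt k)$, even when all charges are equal. The same holds for the directed Steiner forest problem.

Under the same hypothesis, the factor $B$ that linear programming gives for the fixed charge transportation problem, with integer data and requirements at most $B$, cannot be improved to $o(B)$. Under the deterministic hypothesis, both results hold for deterministic algorithms with the loss of one logarithmic factor.

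### STATEMENT OF PROBLEM

Put $\delta(0)=0$ and $\delta(u)=1$ for $u>0$. Hirsch and Dantzig [Ref. 1] introduced programs in which an activity at level $u$ costs $au+\beta\delta(u)$. They showed that linear programming solves the non-degenerate case with equal charges. They found no counterpart of this result when a charge is shared by several variables, and they left open the question of a workable general method. We consider how well an efficient method can do on the two applications in their paper. All data are non-negative and rational.

In the *transshipment problem*, a cargo $b_{ij}$ must be carried from city $i$ to city $j$. It may be divided among several paths. If $u_{ij}$ is the total load on the link from $i$ to $j$, the cost of the plan is

$$\sum_{i\ne j}\bigl[a_{ij}u_{ij}+\beta_{ij}\,\delta(u_{ij})\bigr].\tag{1}$$

Let $k$ be the number of ordered pairs with $b_{ij}>0$. When only the arcs of a given directed graph may be used, and there are no linear costs, this is the *directed Steiner forest* problem, also called directed Steiner network.

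In the *transportation problem*, which is their machine-loading example with unit processing times, operation $i$ has an integer requirement $b_i$ with $1\le b_i\le B$, and machine $j$ has an integer capacity $c_j$. One minimizes

$$\sum_{i,j}\bigl[a_{ij}x_{ij}+\beta_{ij}\,\delta(x_{ij})\bigr]\quad\text{subject to}\quad \sum_jx_{ij}=b_i,\quad \sum_ix_{ij}=c_j,\quad x_{ij}\ge0 .\tag{2}$$

An algorithm has *ratio* $\rho$ if it returns a plan costing at most $\rho$ times the minimum. A randomized algorithm must do so with probability at least $2/3$. The length of the input is denoted by $L$, and logarithms are to base 2. The Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, no deterministic algorithm decides 3-satisfiability on $N$ variables in time $O(2^{\varepsilon N})$ [Ref. 2]. Randomized ETH asserts the same of randomized algorithms with bounded error.

**Theorem 1:** *Assume randomized ETH. For every exponent $t$ there is a $\gamma>0$ such that, for each perfect square $k$, no randomized algorithm with running time $O(L^t)$ has ratio $\gamma\sqrt k$ on transshipment problems with $k$ pairs. In particular, no algorithm with running time $f(k)L^{O(1)}$, for any function $f$, has ratio $o(\sqrt k)$. This holds even if all fixed charges and all non-zero cargoes equal 1, and it holds for directed Steiner forest with unit costs.*

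*Under ETH, the same statements hold for deterministic algorithms, with $\sqrt k/\log 2k$ in place of $\sqrt k$.*

**Theorem 2:** *Assume randomized ETH. For every exponent $t$ there is a $\gamma>0$ such that, for each positive integer $B$, no randomized algorithm with running time $O(L^t)$ has ratio $\gamma B$ on problem (2), even if all $a_{ij}=0$.*

*Under ETH, the same holds for deterministic algorithms, with $B/\log 2B$ in place of $B$.*

The orders $\sqrt k$ and $B$ are attained, as we recall in the next section.

For directed Steiner forest, Chekuri, Even, Gupta and Segev [Ref. 3] obtained the ratio $O(k^{1/2+\varepsilon})$ in polynomial time. Antonakopoulos [Ref. 4] treated the problem with linear costs as well. The best earlier lower bound in terms of $k$ that we know from a worst-case hypothesis is $k^{1/4-o(1)}$, due to Dinur and Manurangsi [Ref. 5]. They derived it from ETH for polynomial time, and from the stronger Gap-ETH for time $f(k)L^{O(1)}$. Manurangsi, Rubinstein and Schramm [Ref. 6] excluded the ratio $o(\sqrt k)$ under their Strongish Planted Clique Hypothesis, an average-case assumption that is not known to follow from ETH. Theorem 1 closes the gap between the exponents $1/4$ and $1/2$ under ETH itself.

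The case of a single origin, where every ratio $k^\varepsilon$ is attainable, is the subject of recent lower bounds in [Ref. 7]. Earlier results on (2) and on single-commodity flows are in [Ref. 8 and 9].

Our proof has two parts. We first encode a formula in a cube of linear size whose correctness can be checked plane by plane. We then form a graph of partial fillings of the cube, and show that its small subgraphs of a certain kind are sparse when the formula is unsatisfiable. The only substantial results we quote for the lower bounds are the sparsification lemma and the existence of certain algebraic function fields. The PCP theorem is not used.

### APPROXIMATE SOLUTIONS

The two bounds in this section are not new in substance. They are included to show that Theorems 1 and 2 have the right order.

For (2), follow Balinski [Ref. 10] and replace $\delta(x_{ij})$ by $x_{ij}/b_i$. This does not increase the cost of any feasible plan. An optimal extreme point of the resulting linear program is integral, so it satisfies $\delta(x_{ij})\le x_{ij}\le B\,x_{ij}/b_i$. It therefore has ratio $B$.

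For (1), the junction argument of [Ref. 3] gives ratio $3\sqrt k$ in time $2^{O(k)}L^{O(1)}$. For a set of pairs and a hub city, compute the least cost of bringing their cargo to the hub, and add the least cost of distributing it from there. Each is a single-commodity problem with at most $k+1$ terminals, solvable within the stated time [Ref. 11]. Dynamic programming over subsets then finds the partition of the pairs into groups, with a hub for each group, that has the least total. Superimposing the plans costs no more than this total.

To bound the total, take an optimal plan in which each cargo follows one path, and let $\Lambda$ be the sum of its fixed charges. While some city lies on at least $\sqrt k$ of the remaining paths, remove these paths as a group with that hub. There are at most $\sqrt k$ such groups, and each incurs charges of at most $2\Lambda$. Make each remaining path a group by itself. Every link lies on fewer than $\sqrt k$ of them, so together they incur at most $\sqrt k\,\Lambda$. The linear costs are unchanged, and the ratio $3\sqrt k$ follows.

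### AN ENCODING OF THE SATISFIABILITY PROBLEM

Call a formula in conjunctive normal form *sparse* if each clause has at most three literals and each variable occurs at most three times. Apply the sparsification lemma [Ref. 2], and replace each variable by copies joined in a cycle of implications. This shows that either form of ETH implies the corresponding statement for sparse formulas.

Let $\Phi$ be a sparse formula with $N$ variables. Let $h$ be the least power of 64 with $h^3\ge100N$, and put

$$n=32h,\qquad M=n^3=O(N),\qquad H=\{0,\dots,h-1\},\qquad \Omega=\{0,\dots,n-1\}^3 .$$

The elements of $\Omega$ are *cells*. The *plane* $(a,\tau)$ consists of the cells whose $a$-th coordinate is $\tau$. Within a plane, a cell is addressed by its two other coordinates. A *line* is always parallel to an axis.

The use of a cube and of algebraic-geometry codes to obtain checkable encodings of linear size is due to Ben-Sasson, Kaplan, Kopparty, Meir and Stichtenoth [Ref. 12]. Since we may read a whole plane at once, a simple version is enough. Let $F$ be the field with $64^2$ elements.

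**Lemma 1:** *There is a linear code $C\subseteq F^n$ with the following properties. It contains the all-ones word. Its restriction to the coordinates in $H$ is onto $F^H$. If $C'$ is the span of the coordinatewise products of four words of $C$, then distinct words of $C'$ differ in more than $n/2$ coordinates. Such a code can be found in time $2^{O(N^{2/3})}$.*

**Proof:** For every power $h=64^m$ with $m\ge1$, the tower of Garcia and Stichtenoth [Ref. 13] contains a function field over $F$ of genus $g\le h$ with at least $63h$ rational places. Choose distinct rational places $P,P_0,\dots,P_{n-1}$. Let $C$ consist of the vectors of values at $P_0,\dots,P_{n-1}$ of the functions in the Riemann–Roch space $\mathcal L(3hP)$. This space contains the constants.

The divisor $3hP-\sum_{\tau\in H}P_\tau$ has degree $2h\ge 2g-1$. By the Riemann–Roch theorem, vanishing on $H$ imposes $h$ independent conditions, so the restriction is onto. Each word of $C'$ comes from a function in $\mathcal L(12hP)$, and a non-zero function in that space has at most $12h<n/2$ zeros.

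Exhaustive search through the subspaces of $F^n$ finds a suitable code in time $2^{O(n^2)}$. ∎

Note that $C\subseteq C'$. Let $C_0$ consist of the words of $C'$ that vanish on $H$. Fix a linear map $E:F^H\to C$ such that $E(u)$ agrees with $u$ on $H$.

We next give each occurrence of a variable in $\Phi$ its own cell in $H^3$. All occurrences of one variable are to have the same first coordinate, and all occurrences in one clause the same second coordinate.

Distribute the variables evenly among the $h$ first coordinates. Each first coordinate receives at most $3(h^2/100+1)\le h^2/20$ occurrences. Now place the clauses one at a time. Call a pair of first and second coordinates *crowded* if it already holds at least $h/2$ occurrences. A given first coordinate belongs to at most $h/10$ crowded pairs. Hence some second coordinate is uncrowded for all the variables of the next clause, and the clause can be placed there.

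Attach an unknown in $F$ to each cell of $H^3$, and impose two kinds of equations.

- For each variable, the unknowns at its successive occurrences are equal.
- For each clause, the product of the following factors is zero: $\xi-1$ for a positive occurrence with unknown $\xi$, and $\xi$ for a negative one.

A satisfying assignment gives a solution. Conversely, a solution gives a satisfying assignment if we read 1 as true and every other value as false.

Each equation of the first kind lies in a plane $(1,\tau)$, and each of the second kind in a plane $(2,\tau)$. No plane receives more than $h^2$ equations. After adding trivial equations, we can write the system as

$$R^a_{\tau,e}=0\qquad(a=1,2;\ \ \tau\in H;\ \ e\in H^2).\tag{3}$$

Here $R^a_{\tau,e}$ is a polynomial of degree at most 3 in indeterminates indexed by $H^2$, to be evaluated on the corresponding cells of the plane $(a,\tau)$. Define $R^a_{\tau,e}$ for all $0\le\tau<n$ by applying $E$ to each coefficient, regarded as a function of $\tau\in H$.

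Suppose that $X:\Omega\to F$ is a word of $C$ along every line, and write $X^{a,\tau}$ for its values on the part $H^2$ of the plane $(a,\tau)$. Then

$$\bigl(R^a_{\tau,e}(X^{a,\tau})\bigr)_{0\le\tau<n}\ \in\ C',\tag{4}$$

because this word is a sum of products of at most four words of $C$.

A *labeling* of a set of cells is a map from it to $F^3$, with components $X,Y_1,Y_2$. The number of values available at a cell is $\sigma=|F|^3=2^{36}$. A labeling of the plane $(a,\tau)$ is *admissible* if it satisfies two conditions.

(i) Along each line in the plane, $X$ is a word of $C$. For $c=1,2$, the component $Y_c$ is a word of $C_0$ if the line is parallel to axis $c$, and a word of $C$ otherwise.

(ii) If $a\in\{1,2\}$, then $Y_a(e)=R^a_{\tau,e}(X^{a,\tau})$ for every $e\in H^2$.

**Lemma 2:** *If $\Phi$ is satisfiable, there is a labeling $W$ of $\Omega$ that is admissible on every plane.*

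**Proof:** Take a solution of (3) and extend it by $E$ along the three axes to obtain $X$. Use (ii) to define $Y_a$ on the cells whose coordinates other than the $a$-th lie in $H$. By (3) and (4), the resulting lines parallel to axis $a$ are words of $C_0$. Extend $Y_a$ by $E$ along the other two axes. Every line parallel to axis $a$ is then a linear combination of words of $C_0$, so (i) holds. ∎

We now cover the cube by small overlapping regions. Fix a power of two $q\ge2$ and an integer $\ell\ge1$. From here on, $N$ is sufficiently large in terms of $q$ and $\ell$. In particular, $q^{2\ell}$ divides $n$.

There are $2\ell$ *colors*, of which the first $\ell$ are *left* colors and the rest are *right* colors. For a color $i$, let $T_i$ be the set of $\tau\in\{0,\dots,n-1\}$ whose $i$-th digit in base $q$, counted from the least significant, is zero. Let $\Omega_i$ be the union of the planes $(a,\tau)$ with $a\in\{1,2,3\}$ and $\tau\in T_i$. For a uniformly random cell $\omega$, the events $\omega\in\Omega_i$ are independent, and each has probability

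$$p=1-(1-1/q)^3,\qquad 1/q\le p\le 3/q .\tag{5}$$

A labeling of $\Omega_i$ is *admissible* if it is admissible on each of these planes.

Choose an integer $d\ge4$, depending only on $q$, such that

$$\theta=(1-1/q)^d\le\frac1{800\,\sigma q}.\tag{6}$$

For any $d$ distinct colors, the sets $T_i$ leave exactly $\theta n$ indices uncovered, and the regions $\Omega_i$ leave exactly $\theta^3M$ cells uncovered. It is essential that $d$ does not depend on $\ell$.

A cell is a *conflict* for a collection of labelings if two of them are defined there and differ.

**Lemma 3:** *If $\Phi$ is unsatisfiable, then any $d$ admissible labelings of regions of distinct colors have at least $M/200$ conflicts.*

**Proof:** We use the consistency argument for planes of Raz and Safra [Ref. 14], as adapted to product codes in [Ref. 15]. Suppose that there are fewer than $M/200$ conflicts. Let $T$ be the union of the $d$ sets $T_i$, so that $|T|\ge0.9n$. Give each plane with index in $T$ the labeling it inherits from one of the $d$ labelings whose set $T_i$ contains that index.

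Call a line *bad* if more than half of its cells are conflicts. Fewer than $n^2/100$ lines in each direction are bad. If two labeled planes differ anywhere on their common line, then by (i) and Lemma 1 they differ on more than half of it, and the line is bad.

Call a plane *good* if its index is in $T$ and it contains at most $n/10$ bad lines. The planes perpendicular to a given axis contain fewer than $n^2/50$ bad lines in all, so fewer than $n/5$ of them contain more than $n/10$. Thus the set $G_a$ of indices of good planes perpendicular to axis $a$ has at least $0.7n$ elements.

Any two good planes agree wherever they meet. Otherwise they differ at more than $n/2$ cells of their common line. For more than $0.4n$ of these cells, the third plane through the cell is labeled. That plane differs there from one of the first two, and so meets it in a bad line. The two good planes would then contain more than $0.4n$ bad lines between them, which is impossible.

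We next extend the good planes to the whole cube. Consider one of the three components, and let $C_1,C_2,C_3$ be the codes that (i) prescribes for it along the three axes. All are subcodes of $C'$. The restriction of $C_1$ to $G_1$ is therefore injective, and we may choose $I\subseteq G_1$ so that restriction maps $C_1$ bijectively onto $F^I$.

Start from the planes $(1,\tau)$ with $\tau\in I$, and extend each line parallel to axis 1 to a word of $C_1$. Every plane $(1,\tau)$ of the resulting array is a linear combination of the starting planes. Hence all lines of the array belong to the prescribed codes.

The array agrees with each good plane perpendicular to axis 2 or 3. Indeed, on each line of such a plane parallel to axis 1, we have two words of $C_1$ that agree on $I$. It then agrees with each good plane perpendicular to axis 1, since on each line of that plane parallel to axis 2 we have two words of $C_2$ that agree on $G_2$.

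We have obtained arrays $X,Y_1,Y_2$ on $\Omega$ that satisfy (i) everywhere and (ii) on the good planes. Fix $a\in\{1,2\}$ and $e\in H^2$. The word (4) and the corresponding line of $Y_a$ both lie in $C'$, and they agree on $G_a$. They are therefore equal. The line of $Y_a$ belongs to $C_0$, so (4) vanishes for $\tau\in H$. Thus $X$ solves (3), and $\Phi$ is satisfiable, contrary to assumption. ∎

### SOLUTION WITHIN A LOGARITHMIC FACTOR

The graphs in this section and the next are bipartite. Every vertex has a color, and every edge joins a left color to a right color. A *complete selection* consists of one vertex of each color, with all $\ell^2$ edges between the two sides present. A subgraph is *locally rainbow* if no vertex has two neighbors of the same color in that subgraph.

Graphs of compatible partial assignments were used for this purpose in [Ref. 5]. The gain here comes from a bound that allows arbitrarily many vertices of each color.

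**Theorem 3:** *There is a deterministic construction of a graph $\Gamma$ from $\Phi$, in time $2^{O(N/q)}$ with an absolute implied constant, that has the following properties.*

*(a) If $\Phi$ is satisfiable, then $\Gamma$ has a complete selection.*

*(b) If $\Phi$ is unsatisfiable, then every locally rainbow subgraph with $v\ge1$ vertices has at most $200\,qd\,v\log 2v$ edges.*

**Proof:** The vertices of color $i$ are the admissible labelings of $\Omega_i$. A left vertex and a right vertex are adjacent if they agree wherever both are defined. There are at most $\sigma^{3M/q}$ labelings to examine for each color, which gives the time bound. Part (a) follows from Lemma 2.

The idea of (b) is as follows. By Lemma 3, the neighbors of a vertex of high degree disagree at many cells. At a given cell, however, agreement spreads along paths of vertices that are all defined there. When connected classes merge, all but the largest at least double in size, and this can happen to a vertex only $\log v$ times.

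Let a locally rainbow subgraph with $v$ vertices be given. All neighborhoods below refer to this subgraph. Fix a set $U$ of its left vertices. For a set $J$ of right colors, put two members of $U$ in the same *class* if they are connected by a path using only members of $U$ and right vertices with colors in $J$. Define

$$\Psi(J)=\sum_{x\in U}\log|\text{class of }x| .$$

Then $\Psi$ is non-decreasing in $J$, and $0\le\Psi\le v\log v$.

For a right vertex $y$, let $m_J(y)$ be the number of its neighbors in $U$, less the largest number of them that lie in one class. Put $m(J)=\sum_ym_J(y)$. This is non-increasing in $J$. We claim that, for every right color $j$,

$$\Psi(J\cup\{j\})-\Psi(J)\ \ge\sum_{y\text{ of color }j}m_J(y).\tag{7}$$

Adding $j$ merges all classes that contain a neighbor of a given $y$ of color $j$. Single out a largest of these classes. Every neighbor of $y$ in any of the others has its class at least doubled, and there are at least $m_J(y)$ such neighbors. Distinct vertices of color $j$ have disjoint neighborhoods, because the subgraph is locally rainbow. This proves (7).

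Let $J_u$ contain each right color independently with probability $u$. Differentiating the expectation, and using the monotonicity of $\Psi$ together with (7), we obtain

$$\frac{\mathrm d}{\mathrm du}\,\mathbb E\,\Psi(J_u)=\sum_j\mathbb E\bigl[\Psi(J_u\cup\{j\})-\Psi(J_u\setminus\{j\})\bigr]\ \ge\ \mathbb E\,m(J_u).$$

The right side is non-increasing in $u$. Integration from $0$ to $p$ gives

$$\mathbb E\,m(J_p)\le \frac{v\log v}{p}\le q\,v\log v .\tag{8}$$

Now choose a random cell $\omega$. Let $U$ consist of the left vertices defined at $\omega$, and let $J$ consist of the right colors $j$ with $\omega\in\Omega_j$. By (5), $J$ is distributed as $J_p$ and is independent of $U$. All vertices in one class have the same value at $\omega$.

For every right vertex $y$, let $g_y(\omega)$ be a most frequent value at $\omega$ among its neighbors in $U$, chosen arbitrarily if there are none. At most $m_J(y)$ of these neighbors differ from $g_y(\omega)$. For an edge $xy$, let $w(x,y)$ be the fraction of all cells at which $x$ is defined and differs from $g_y$. Then (8) yields

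$$\sum_{\text{edges }xy}w(x,y)\le q\,v\log v.\tag{9}$$

Any $d$ neighbors of $y$ have distinct colors, and at each of their conflicts at least one of them differs from $g_y$. By Lemma 3, their values $w(x,y)$ sum to at least $1/200$. Hence, if $y$ has degree at least $d$, the average of $w$ over its edges is at least $1/(200d)$. By (9), such right vertices have at most $200\,qd\,v\log v$ edges in all. The other right vertices have at most $dv$ edges, and (b) follows. ∎

### EXISTENCE THEOREM

We now remove the logarithm. Random sampling from a graph of partial assignments was used in [Ref. 16], building on [Ref. 17], to exclude complete bipartite subgraphs under Gap-ETH. In [Ref. 6], sampling from a power of a random graph excludes all small dense subgraphs. Here Lemma 3 takes the place of both the gap and the randomness of the input.

**Theorem 4:** *Put $r=50000$ and $D=8rd$. There is a randomized construction of a graph $\Gamma$ from $\Phi$, in time $2^{O(N/q)}$ with an absolute implied constant, such that the following hold with probability tending to 1 as $N\to\infty$.*

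*(a) If $\Phi$ is satisfiable, then $\Gamma$ has a complete selection.*

*(b) If $\Phi$ is unsatisfiable, then every locally rainbow subgraph with $v\le2\ell^2$ vertices has at most $Dv$ edges.*

**Proof:** We first describe the argument informally. Each vertex will carry a labeling together with a list of predicted values at randomly chosen cells. We draw just enough vertices for a correct labeling of the cube to be represented in each color. No prediction at a conflict can agree with both of the conflicting labelings, so $d$ given vertices of distinct colors are very unlikely to have a common neighbor. In a dense subgraph, a small set of vertices would account for many such unlikely events. There are too few choices of the small set to make this probable.

*The construction.* Put $s=M/q$. A *candidate* of color $i$ consists of a labeling of $\Omega_i$ and a list of $s$ *probes*. A probe is a pair $(\omega,\alpha)\in\Omega\times F^3$. Two candidates are *compatible* if both of the following hold:

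- Their labelings agree wherever both are defined.
- Whenever one has a probe $(\omega,\alpha)$ and the labeling of the other is defined at $\omega$, its value there is $\alpha$.

Put

$$Z=\sigma^{pM+s}\le 2^{144M/q}\le \exp(100M/q).\tag{10}$$

For each color, draw $MZ$ candidates independently and uniformly. The vertices of $\Gamma$ are the draws whose labelings are admissible. Different draws count as different vertices. Join a left vertex to a right vertex if they are compatible. The time bound follows from (10).

*Proof of (a).* Let $W$ be as in Lemma 2. With probability exactly $1/Z$, a draw agrees with $W$ in its labeling and in all its probes. Such draws are admissible and mutually compatible. The probability that some color has none is at most $2\ell\exp(-M)$.

*Common neighbors.* Suppose now that $\Phi$ is unsatisfiable. Fix $d$ candidates of distinct colors with admissible labelings. We bound the probability that a new draw, of any given color, is compatible with all of them.

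Its labeling has at most one permitted value at each cell covered by the $d$ regions. The probability that the labeling qualifies is thus at most $\sigma^{\theta^3M-pM}$.

A probe has no permitted value at a conflict, at most one at any other covered cell, and at most $\sigma$ at an uncovered cell. By Lemma 3, each probe qualifies with probability at most $(1-\frac1{200}+\sigma\theta^3)/\sigma$.

The labeling and the probes are independent. Using (6), we find that the probability of compatibility is at most

$$\frac{\sigma^{\theta^3M}}{Z}\Bigl(1-\frac1{200}+\sigma\theta^3\Bigr)^{s}\le\frac1Z\exp\Bigl(\sigma\theta M+\frac{\sigma\theta M}{q}-\frac{M}{200q}\Bigr)\le\frac1Z\exp\Bigl(-\frac M{400q}\Bigr).\tag{11}$$

*Exclusion of clusters.* Put $K=2\ell^2$. A *cluster* is a pair of disjoint sets of draws $S,S'$, with $1\le|S|\le K$ and $|S'|=r|S|$, such that every member of $S'$ is compatible with some $d$ admissible members of $S$ of distinct colors.

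Fix the indices of $S$ and $S'$, and condition on the draws in $S$. There are at most $K^d$ ways to choose $d$ members of $S$, and the draws in $S'$ are independent. There are $2\ell MZ$ draws in all. By (11), the probability that a cluster with $|S|=j$ exists is at most

$$\Bigl[\,2\ell MZ\,\Bigl(2\ell M\,K^d\exp\bigl(-\tfrac{M}{400q}\bigr)\Bigr)^{r}\,\Bigr]^{j}.\tag{12}$$

Since $r/400=125$, inequality (10) bounds the quantity in brackets by a fixed polynomial in $M$ times $\exp(-25M/q)$. Summing over $j\le K$, we see that with probability tending to 1 there is no cluster.

*Proof of (b).* It remains to show that a violation of (b) produces a cluster. Take a locally rainbow subgraph with $v\le K$ vertices and more than $Dv$ edges. Repeatedly delete vertices of degree less than $D$. What remains is a non-empty locally rainbow subgraph of minimum degree at least $D$.

Place each of its vertices in $S$ independently with probability $1/(4r)$. Let $S''$ consist of its vertices outside $S$ that have at least $d$ neighbors in $S$. For a given vertex, the number of neighbors in $S$ has mean $\mu\ge2d$ and variance at most $\mu$. By Chebyshev's inequality, this number is less than $d$ with probability at most $4/\mu\le1/2$.

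Each vertex therefore belongs to $S''$ with probability at least $\frac34\cdot\frac12>\frac14$. It follows that $|S''|-r|S|$ has positive expectation, so $|S''|>r|S|$ for some choice of $S$. Then $S''$ is non-empty, and hence so is $S$. The neighbors of each vertex have distinct colors, so $S$ and any $r|S|$ members of $S''$ form a cluster. ∎

### APPLICATION TO THE FIXED CHARGE PROBLEMS

Let $\Gamma$ be the graph of Theorem 4 and put $\Delta=D$, or let it be the graph of Theorem 3 and put $\Delta=200\,qd\log(4\ell^2)$. In the first case, assume for the moment that the construction has succeeded. A set of $\ell^2$ edges touches at most $2\ell^2$ vertices. Hence, if $\Phi$ is unsatisfiable,

$$\text{every locally rainbow set of }\ell^2\text{ edges touches at least }\ell^2/\Delta\text{ vertices.}\tag{13}$$

**Proof of Theorem 1:** Create a city $z_i$ for each color $i$. For each vertex $x$ of $\Gamma$, create a directed path of $\ell$ links through new cities, from $x^-$ to $x^+$. Add the following links:

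- $z_i\to x^-$, for each left vertex $x$ of color $i$;
- $x^+\to y^-$, for each edge $xy$ with $x$ on the left;
- $y^+\to z_j$, for each right vertex $y$ of color $j$.

Call all the links created so far *regular*. They have linear cost zero. Every other ordered pair of cities has linear cost $\ell^3$. All fixed charges equal 1. One unit of cargo is to go from $z_i$ to $z_j$ for each left color $i$ and each right color $j$, so that $k=\ell^2$.

If $\Phi$ is satisfiable, a complete selection gives a plan on regular links with cost

$$2\ell(\ell+1)+\ell^2\le5\ell^2.\tag{14}$$

Suppose that $\Phi$ is unsatisfiable, and consider any plan. If some cargo has no part that travels wholly on regular links, its linear cost is at least $\ell^3$. Otherwise choose, for each pair $(i,j)$, one regular path used by that cargo. This path passes through an edge of $\Gamma$ joining colors $i$ and $j$, and it traverses the paths belonging to both ends of that edge. There is just one chosen edge for each pair of colors, so the $\ell^2$ chosen edges are locally rainbow. By (13), the plan pays for at least $\ell^2/\Delta$ disjoint paths of $\ell$ links. In either case,

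$$\text{cost}\ \ge\ \ell^3/\Delta.\tag{15}$$

Both (14) and (15) remain true if only regular links are allowed. This gives the instance of directed Steiner forest with unit costs.

By (14) and (15), an algorithm with ratio $\ell/(6\Delta)$ returns a plan of cost less than $\ell^3/\Delta$ exactly when $\Phi$ is satisfiable. The length of the instance and the time needed to build it are at most $2^{c_0N/q}$, where $c_0$ is absolute.

Given $t\ge1$, choose $q$ so that $c_0t/q<\varepsilon$, where $\varepsilon$ is the constant in the hypothesis for sparse formulas. This fixes $d$ and $D$ *independently of $\ell$*. If, for even one value of $\ell$, an algorithm with running time $O(L^t)$ had ratio $\ell/(6\Delta)$, we could decide sparse formulas in time $O(2^{\varepsilon N})$. In the randomized case the error probability is at most $1/3+o(1)$, and a bounded number of repetitions brings it below $1/3$. This contradicts the hypothesis.

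The excluded ratio is $\sqrt k/(6D)$ in the randomized case. In the deterministic case it is $\sqrt k/(1200\,qd\log4k)$, and $\log4k\le2\log2k$. Finally, an algorithm with running time $f(k)L^t$ and a ratio of smaller order would achieve the excluded ratio for some fixed square $k$. ∎

**Proof of Theorem 2:** Take $\ell=B$. We first build a capacitated network. Its nodes are a source, a sink, the vertices of $\Gamma$, and a node $(x,j)$ for each vertex $x$ and each color $j$ of the opposite side.

The source has an arc to each left vertex, and each right vertex has an arc to the sink. These arcs have capacity $\ell$ and fixed charge 1. For each edge $xy$, with $x$ of left color $i$ and $y$ of right color $j$, include the arcs

$$x\to(x,j)\to(y,i)\to y .$$

These have capacity 1 and no charge, and an arc arising from several edges is included only once. A flow of value $\ell^2$ is required.

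A complete selection gives such a flow at cost $2\ell$. If no flow of this value exists, which can be tested in polynomial time, we may therefore declare $\Phi$ unsatisfiable. Assume that one exists.

Given any feasible flow, there is an integral one that uses no additional arcs. It passes through $\ell^2$ distinct edges of $\Gamma$. These are locally rainbow, by the unit capacities of the arcs $x\to(x,j)$ and $(y,i)\to y$. A charge is paid for every vertex they touch. If $\Phi$ is unsatisfiable, (13) shows that the cost is at least $\ell^2/\Delta$.

We pass to the form (2) by the standard device for removing capacities. Each arc becomes an operation whose requirement is the capacity of the arc. Each node becomes a machine whose capacity is the total capacity of its incoming arcs, increased by $\ell^2$ at the source and decreased by $\ell^2$ at the sink.

The amount of an operation performed at the tail of its arc represents the flow, and bears the charge of the arc. The amount performed at the head represents unused capacity, and is free. Performing the operation on any other machine bears the charge $\ell^2$. For plans that avoid this last charge, the machine equations are exactly the equations of flow conservation.

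All requirements are at most $B$. The minimum is at most $2\ell$ if $\Phi$ is satisfiable, and at least $\ell^2/\Delta$ otherwise. An algorithm with ratio $B/(3\Delta)$ would separate the two cases. Choosing $q$ as before completes the proof. ∎

### RELATION TO QUADRATIC PROBLEMS

Theorem 4 also determines the order of approximability of a simple quadratic program. Given a bipartite graph with $\ell$ colors on each side, maximize

$$\sum_{\text{edges }xy}\zeta_x\zeta_y\qquad\text{subject to}\qquad \sum_{x\text{ of color }i}\zeta_x=1\ \ \text{for each }i,\qquad \zeta_x\in\{0,1\}.\tag{16}$$

This is a constraint satisfaction problem with $2\ell$ variables and binary constraints. The best single left vertex, together with a neighbor in as many right colors as possible, achieves at least $1/\ell$ of the maximum.

On the graph of Theorem 4, with an isolated vertex added to any empty color, the maximum is either $\ell^2$ or at most $2D\ell$. Under randomized ETH, therefore, no algorithm with running time $f(\ell)L^{O(1)}$ approximates (16) within a factor $o(\ell)$. For problems with binary constraints, ETH was known to exclude a factor $\ell^{1-o(1)}$ in polynomial time [Ref. 5], and constant factors in time $f(\ell)L^{O(1)}$ [Ref. 18].

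Two questions remain. We do not know whether the logarithm can be removed under the deterministic hypothesis. Also, our networks have far more cities than cargoes, so the results do not determine the best ratio as a function of the number of cities.
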